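# A Short Exchange Proof that Distributed Process Reassignment Is Optimal on Uncapacitated Trees

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The distributed reassignment algorithm (DRA) of Tziritas, Xu, Hong and Khan lowers the communication cost of a cloud application by moving groups of co-located processes one hop at a time. Their main theorem says that, on a tree network with fixed traffic and no capacity constraints, DRA converges to an optimal assignment. Here DRA runs without an inertia factor, and communicating processes may not swap nodes concurrently. We give a short, self-contained proof under these assumptions. Convergence follows from one formula for the benefit of a migration. Optimality follows from the same formula, applied to a single group: one that lies farthest from its position in a nearest optimal assignment.**

## I. INTRODUCTION

Data exchanged by two processes of a cloud application consumes resources on every link that it crosses. The cost of an application therefore depends on where its processes run. Tziritas *et al.* [1] proposed DRA, in which a node sends a group of its processes to a neighbor whenever this lowers the cost. Their main result [1, Theorem 2] is that these local decisions lead to a global optimum.

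This paper gives a simpler proof of that result: *on a tree network with fixed traffic and no capacity constraints, DRA (without inertia, and obeying its rule against concurrent swaps) stops after finitely many migrations at an assignment of minimum cost, for every application graph and every initial assignment.*

The idea is as follows. Moving a group across a link pays exactly when more than half of the group's external traffic uses that link. Compare the final assignment of DRA with an optimal one, and take a group whose two positions are farthest apart. Every other process lies ahead of this group in at least one of the two assignments, where "ahead" means in the direction of the group's other position. In the final assignment at most half of the traffic lies ahead, so in the optimal one at least half does. The optimum can thus be brought closer to the final assignment at no cost, until the two coincide.

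Section II discusses earlier work. Section III fixes the model, and Section IV describes DRA. Section V proves convergence and optimality, and Section VI concludes.

## II. RELATED WORK

The model, the algorithm and the theorems are those of [1]. Convergence is derived there from four lemmas, which separate concurrent migrations by adjacency and by distance. Optimality is argued from two more, on multi-hop migrations and on series of migrations. The last of these reapplies a one-step argument to intermediate assignments, which need not be locally optimal. We use none of these lemmas.

In location theory the same optimization problem is called the median problem with mutual communication on a tree. Picard and Ratliff [2] solved it by minimum cuts, and Kolen [3], [4] treated it further. To our knowledge, the criterion that an assignment is optimal when no co-located group gains by moving to a neighboring node goes back to Kolen. We claim no novelty for that criterion, which is our Lemma 2, and we have not compared our proof with Kolen's text line by line. For a single facility, the "more than half" rule is classical; see Goldman [5].

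The criterion can be reached through convexity in two ways. The first uses the convexity of distance on a continuous tree, due to Dearing, Francis and Lowe [6]. One must then allow locations inside links and decompose an improving direction into group moves. The second uses the discrete convexity of Kolmogorov [7, Proposition 2] and Hirai [8, Lemma 2.1]. Their local-to-global arguments are short and more general. However, they assume a discrete midpoint inequality, and the improving step they produce may move processes at many nodes in many directions. To apply them here, one must still prove that inequality for tree distances and then split the step into DRA migrations.

We borrow two ideas from discrete convex analysis. One is to compare with a nearest competing solution, as in [7], [8]. The other is to shift only the coordinates in which two solutions differ most, as in Murota's treatment of $L^\natural$-convex functions [9, Chapter 7] and in [7, Section 3.1]. Our contribution is to shift only those farthest processes that share *both* positions. They form a legal DRA group in both assignments, and the required inequality reduces to the fact that two sets cover all other processes. As a result:

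- The optimality proof examines one group and needs no case distinction.
- It needs no continuous extension, midpoint inequality, submodularity or decomposition of moves.
- A single observation replaces the four lemmas on concurrency.

No cited result is used in the proofs.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network is a tree with $N$ nodes, and $h(a,b)$ is the number of links between nodes $a$ and $b$. The set $V$ of processes consists of $P$ *real* processes, which may migrate, and $N$ *virtual* processes, one pinned to each node. A node may host any number of processes.

Process $i$ sends a fixed volume $c_{ik}\ge 0$ to process $k$. For $i\ne k$ put $w_{ik}=c_{ik}+c_{ki}$, and call $i$ and $k$ *adjacent* if $w_{ik}>0$. For disjoint sets $A,A'\subseteq V$ write

$$w(A,A')=\sum_{i\in A}\sum_{k\in A'}w_{ik},\qquad \mathrm{ext}(A)=w(A,V\setminus A).$$

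### B. Problem Formulation

An *assignment* $x$ gives each process $i$ a node $x_i$, with every virtual process at its own node. Execution costs in [1] do not depend on the assignment. An assignment is therefore *optimal* when it minimizes

$$\mathrm{cost}(x)=\sum_{\{i,k\}}w_{ik}\,h(x_i,x_k), \qquad \text{Eq. 1}$$

where the sum is over unordered pairs of distinct processes.

## IV. DISTRIBUTED REASSIGNMENT ALGORITHM (DRA)

A *group* (a process or super-process in [1]) is a nonempty set $G$ of real processes hosted by one node $s$. A *migration* moves $G$ to a neighbor $d$ of $s$.

Deleting the link $sd$ splits the tree in two. Let $D=D_{sd}(x)$ be the set of processes that $x$ places on the side of $d$. The migration brings $G$ one hop closer to each process in $D$, and takes it one hop farther from every other process outside $G$. No other distance changes. The cost therefore drops by the *benefit*

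$$B(G)=w(G,D)-\bigl(\mathrm{ext}(G)-w(G,D)\bigr)=2\,w(G,D)-\mathrm{ext}(G). \qquad \text{Eq. 2}$$

In the terms of [1], this is the positive load minus the negative load, with traffic inside $G$ left out. A migration is *beneficial* if $B(G)>0$. An assignment with no beneficial migration is a *totally balanced assignment scheme* (TBAS).

Let $H$ be the set of real processes at $s$. For each neighbor $d$, node $s$ runs one of two mechanisms. We check that each proposes a beneficial migration from $s$ to $d$ whenever one exists.

### A. Single Process Migration Mechanism

If no two members of $H$ are adjacent, the node tests them individually and migrates those of positive benefit. In this case Eq. 2 gives $B(G)=\sum_{i\in G}B(\{i\})$ for $G\subseteq H$. So if some group has positive benefit, some single process does too.

### B. Super-process Migration Mechanism

Otherwise, let $R=V\setminus(H\cup D)$. The node builds a graph on $H\cup\{s,d\}$. Distinct $i,k\in H$ are joined with weight $w_{ik}$. Each $i\in H$ is joined to $d$ with weight $w(\{i\},D)$ and to $s$ with weight $w(\{i\},R)$. The $s$–$d$ cut that puts $G\subseteq H$ on the side of $d$ has weight

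$$w(H\setminus G,D)+w(G,H\setminus G)+w(G,R)=w(H,D)-B(G), \qquad \text{Eq. 3}$$

where $B(\emptyset)=0$. A minimum cut thus gives a set $G$ of maximum benefit, and the node migrates it if that benefit is positive. (If deleting zero-weight edges separates $s$ from $d$, the component of $d$ is already a minimum cut. This is how we read the shortcut in Step 4 of [1].)

### C. Execution Rules

Nodes act concurrently. A migration is decided on the current assignment, and is *pending* from then until it takes effect, which it eventually does. Meanwhile its processes count as being at the source and join no other migration. As in [1], *swaps are forbidden*: two migrations that are pending at the same time never carry adjacent processes across the same link in opposite directions.

The nodes keep running their mechanisms, and DRA stops when nothing is pending and no mechanism proposes a migration. By Sections IV-A and IV-B, *DRA can stop only at a TBAS.*

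As in the optimality analysis of [1], the extensions for capacities, hierarchical networks and inertia are not in use. If the traffic changes from time to time, the results below apply to each sufficiently long period in which it is constant.

## V. CONVERGENCE AND OPTIMALITY

### A. Convergence

**Lemma 1.** *The benefit of a migration does not decrease while the migration is pending.*

**Proof.** Let the migration take $G$ from $s$ to $d$. In Eq. 2 the term $\mathrm{ext}(G)$ is constant, and $w(G,D)$ can decrease only when a process adjacent to $G$ leaves $D$. In a tree, the only way to leave $D$ is to move from $d$ to $s$. That would be a forbidden swap. □

**Theorem 1.** *On a tree with fixed traffic and no capacity constraints, DRA as specified in Section IV stops at a TBAS after finitely many migrations.*

**Proof.** Apply the migrations one by one in the order in which they take effect, breaking ties arbitrarily. Each was beneficial when decided, so by Lemma 1 each strictly lowers the cost. Hence none of the $N^P$ assignments occurs twice, and DRA stops. By Section IV-C it stops at a TBAS. □

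### B. Optimality

**Lemma 2.** *On a tree with no capacity constraints, every TBAS is optimal.*

**Proof.** Let $x$ be a TBAS. Among the optimal assignments, choose $y$ to minimize $\sum_i h(x_i,y_i)$, and suppose that $y\ne x$. Among the pairs $(x_i,y_i)$, let $(s,t)$ be one with $h(s,t)$ largest, and put

$$G=\{i : x_i=s,\ y_i=t\}.$$

Since $s\ne t$, all members of $G$ are real, so $G$ is a group in both assignments. On the path between $s$ and $t$, let $s'$ be the neighbor of $s$ and $t'$ the neighbor of $t$. Put $D=D_{ss'}(x)$ and $D'=D_{tt'}(y)$. Both sets are disjoint from $G$.

*Every process outside $G$ lies in $D$ or in $D'$.* Indeed, let $k$ lie in neither. Then the path from $x_k$ to $s$ avoids the link $ss'$, and the path from $t$ to $y_k$ avoids the link $t't$. So the walk $x_k\to s\to t\to y_k$ never turns back along the link it has just used. In a tree such a walk is a path, whence

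$$h(x_k,y_k)=h(x_k,s)+h(s,t)+h(t,y_k).$$

The maximality of $h(s,t)$ forces $x_k=s$ and $y_k=t$, that is, $k\in G$.

As the weights are nonnegative, it follows that

$$w(G,D)+w(G,D')\ \ge\ \mathrm{ext}(G). \qquad \text{Eq. 4}$$

Since $x$ is a TBAS, Eq. 2 gives $w(G,D)\le \mathrm{ext}(G)/2$. Hence $w(G,D')\ge \mathrm{ext}(G)/2$. By Eq. 2 again, moving $G$ from $t$ to $t'$ in $y$ does not raise the cost. The result is an optimal assignment for which $\sum_i h(x_i,y_i)$ is smaller by $|G|$, contrary to the choice of $y$. Thus $x=y$. □

**Theorem 2.** *On a tree with fixed traffic and no capacity constraints, DRA as specified in Section IV stops at an optimal assignment, for every application graph and every initial assignment.*

**Proof.** By Theorem 1 it stops at a TBAS, which is optimal by Lemma 2. □

## VI. CONCLUSIONS

We have reproved the convergence and optimality of DRA on uncapacitated trees with fixed traffic, under the execution rules of Section IV. Both rest on Eq. 2. The ban on swaps keeps a pending migration beneficial, which gives convergence. A farthest displaced group lets any other optimum move closer to the final assignment, which gives optimality.

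## REFERENCES

[1] N. Tziritas, C.-Z. Xu, J. Hong and S. U. Khan, "An optimal fully distributed algorithm to minimize the resource consumption of cloud applications," arXiv preprint, June 2012.

[2] J.-C. Picard and H. D. Ratliff, "A cut approach to the rectilinear distance facility location problem," *Operations Research*, 26(3):422–433, 1978.

[3] A. Kolen, "The p-median problem with mutual communication on a tree," Report BW 114/79, Mathematisch Centrum, Amsterdam, 1979.

[4] A. J. W. Kolen, *Tree Network and Planar Rectilinear Location Theory*, CWI Tract 25, Amsterdam, 1986.

[5] A. J. Goldman, "Optimal center location in simple networks," *Transportation Science*, 5(2):212–221, 1971.

[6] P. M. Dearing, R. L. Francis and T. J. Lowe, "Convex location problems on tree networks," *Operations Research*, 24(4):628–642, 1976.

[7] V. Kolmogorov, "Submodularity on a tree: Unifying $L^\natural$-convex and bisubmodular functions," arXiv:1007.1229, 2010.

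[8] H. Hirai, "Discrete convex functions on graphs and their algorithmic applications," arXiv:1706.09106, 2017.

[9] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.
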